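# The Price of Hiding Identities: Local Differential Privacy and Information Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the model of Girgis, Data, and Diggavi, in which each of $n$ users holds one entry of a list of $d$ values, and an untrusted server must learn something about the list without learning who holds which entry. We allow an arbitrary task and arbitrary interaction, and we ask how many users are needed. If only the identities are hidden, except with probability $\delta$, the answer for fixed $d$ and $\epsilon$ is the *internal* information complexity of the task, in its tail form and up to logarithmic factors. If the values are hidden as well, the answer is the *external* information complexity divided by $\epsilon^2$, up to constant factors. Neither bound depends on the amount of communication. The first bound scales as $\epsilon^{-4}$ rather than the usual $\epsilon^{-2}$, and we prove that this exponent is optimal: some tasks with $d=O(\log(1/\epsilon))$ need $\tilde\Theta(\epsilon^{-4})$ users.**

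## I. Introduction

Differential privacy [1] limits what a computation reveals about any one participant. Under local differential privacy (LDP) [2], users enforce this limit by randomizing their own messages. Each message is then weak evidence, so the basic resource is the number of users.

Girgis, Data, and Diggavi [3] introduced a local model in which many users hold the same value. In their example, the students in a classroom know its occupancy and wish to report it without disclosing which room they are in. Their privacy definition compares two entries of the *same* list, so it protects a user's index and asks for no secrecy of the list itself. They give non-interactive schemes for estimating the list and leave lower bounds open.

We determine what this kind of anonymity costs for every task. Imagine $d$ players, one for each entry, who solve the task in public with no privacy. The *external* information of their conversation is what an onlooker learns about the list. The *internal* information is what a player learns beyond her own entry. We show that hiding values costs the former and hiding identities costs the latter.

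**Our contributions.**

- We turn any $d$-player protocol into an identity-hiding protocol whose number of users is nearly linear in its internal information, and we prove a converse (Theorems 1 and 2).
- We show that standard $\epsilon$-LDP with full interaction is characterized by external information, with no logarithmic loss (Theorem 3).
- We prove that the factor $\epsilon^{-4}$ in Theorem 1 is necessary (Theorem 4).
- For recovering the list itself, LDP pays for the entropy of the whole list, while hiding identities pays only for the entropy that remains once one entry is known (Corollary 1).

**Related work:** The closest result is due to Joseph, Mao, and Roth [4]. For two groups of users who each speak once, they show that the LDP sample complexity is the communication complexity divided by $\epsilon^2$. They also show that full interaction can be exponentially cheaper, strengthening [5], but do not characterize it. That privacy limits information is known [6], [7], and the converse parts of Theorems 1 and 3 follow this idea. Jakobsen [8] finds the capacity for anonymously leaking a secret about which the other users know nothing. Our Definition 2 parallels his "risky" protocols.

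The information costs we use come from [9]–[11], and their tails are studied in [12]. Internal information equals amortized communication [13]. For a single instance it can be exponentially smaller than communication [14], [15] and than external information [16], so Theorem 1 cannot be obtained by first compressing the protocol. We borrow smoothing from [10], the odometer idea from [17], and per-user stopping from [18]. The task in Theorem 4 is inspired by the tree problems of [14], [15].

**Paper organization.** Section II sets up the model. Section III states the results and algorithms. Section IV contains the proofs.

## II. Problem Formulation

Let $\mathcal W$ be a finite set of values and let $\Theta\subseteq\mathcal W^d$, with $d\ge2$. For a list $\theta\in\Theta$ and an assignment $\mathbf a\in[d]^n$, user $i$ holds the datum $x_i=(a_i,\theta_{a_i})$. Let $\mathcal S_j=\{i:a_i=j\}$. An assignment is *admissible* if $|\mathcal S_j|\ge\alpha n$ for all $j$. The bound $\alpha>0$ is known, but the frequencies are not. We consider only those $n$ for which admissible assignments exist.

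A *task* specifies the acceptable answers for each $\theta\in\Theta$, for instance the estimates whose loss is below a threshold. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$. Logarithms are natural, and $C,c$ are positive absolute constants.

### A. Protocols and Privacy

A protocol is a finite rooted tree with answers at its leaves. At a *server node*, the server picks a child from a fixed distribution. At a *sign node*, a designated user posts a sign $\pm1$ whose mean depends on the node and her datum. The transcript $T$ is the leaf reached. Its law is
$$P_{\theta,\mathbf a}(t)=f_0(t)\prod_{i=1}^n f_i(t\mid x_i),\tag{1}$$
where $f_0$ collects the server's probabilities and $f_i$ those of user $i$. The *error* is the largest probability of an unacceptable answer, over $\theta\in\Theta$ and admissible $\mathbf a$. All parties follow the protocol, and computation is unrestricted.

**Definition 1.** A protocol is *$\epsilon$-LDP* if $f_i(t\mid x)\le e^\epsilon f_i(t\mid x')$ for all $i$, $t$ and $x,x'\in[d]\times\mathcal W$.

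**Definition 2.** A transcript $t$ is *anonymous for $\theta$* if
$$f_i(t\mid j,\theta_j)\le e^\epsilon f_i(t\mid k,\theta_k)\qquad\text{for all }i\in[n],\ j,k\in[d].\tag{2}$$
A protocol is *$(\epsilon,\delta)$-identity-private* if, for every $\theta\in\Theta$ and every $\mathbf a\in[d]^n$, the transcript is anonymous with probability at least $1-\delta$.

Condition (2) is Definition 1 of [3], applied to everything a user says. Here $\delta$ bounds the probability that it fails for *any* user. In particular, the transcript is $(\epsilon,\delta)$-differentially private in $\mathbf a$, even against an adversary who knows $\theta$. If $\Theta=\mathcal W^d$ and (2) is required of all transcripts, two applications of (2) give $2\epsilon$-LDP. That case is therefore covered by Definition 1.

### B. Information Cost

A *$d$-player protocol* $\pi$ has one user for each index and no privacy requirement. Let $P_\theta$ be its transcript law. Define
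$$I^{\rm ext}(\pi)=\max_\mu I(\theta;T)=\min_Q\max_\theta D(P_\theta\|Q),$$
$$I^{\rm int}(\pi)=\max_{j,\mu} I(\theta;T\mid\theta_j)=\min_{(Q_{j,w})}\max_{j,\theta}D(P_\theta\|Q_{j,\theta_j}),$$
where $\mu$ ranges over priors on $\Theta$. The second equality in each line is the redundancy–capacity theorem [19, Theorem 13.1.1]. We view $Q_{j,w}$ as the prediction of the transcript made by player $j$ when she holds $w$.

The *tail cost* $I^{\rm int}_\delta(\pi)$ is the least $K\ge0$ for which there are laws $Q_{j,w}$ satisfying
$$P_\theta(E)\le e^KQ_{j,\theta_j}(E)+\delta\qquad\text{for all }\theta,\ j\text{ and events }E.$$
Since $\mathbb E_P[(\log (P/Q))_+]\le D(P\|Q)+1$, Markov's inequality gives
$$P(E)\le e^{(D(P\|Q)+1)/\delta}\,Q(E)+\delta.\tag{3}$$
Thus $I^{\rm int}_\delta\le(I^{\rm int}+1)/\delta$.

## III. Main Results

### A. Hiding Identities Costs Internal Information

**Theorem 1.** *Let $\zeta=\delta^2/(10^4d)$.*

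*(a) Suppose a $d$-player protocol $\pi$ has error $\beta$, and*
$$n\ \ge\ \frac{Cd}{\alpha^2\epsilon^4}\Big(I^{\rm int}_\zeta(\pi)+\log\frac1\zeta\Big)\log\frac n\delta .\tag{4}$$
*Then* HIDE-ID *is $(\epsilon,\delta)$-identity-private and has error at most $\beta+0.01$.*

*(b) An $(\epsilon,\delta)$-identity-private protocol with $n$ users and error $\beta$ yields a $d$-player protocol $\pi$ with error at most $\beta$ and*
$$I^{\rm int}_\delta(\pi)\le n\epsilon,\qquad I^{\rm int}(\pi)\le n\epsilon^2+\delta\,(n+1+\log|\Theta|)+1.$$

For fixed $d,\alpha,\epsilon$, the two parts match up to logarithmic factors, an additive $0.01$ in the error, and a squaring of the tail probability.

The algorithm runs on a smoothed version of $\pi$ in which every sign is nearly unbiased (Lemma 2). Consider a sign node $v$ owned by player $o$. Let $u_v(o,w)$ be the mean of her sign when she holds $w$. For $j\ne o$, let $u_v(j,w)$ be the mean that player $j$ predicts when she holds $w$.

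---

**Algorithm 1** HIDE-ID

Set $\tau=\tanh(\epsilon/8)$ and $A=2/(\alpha\tau)$.

1. Each user $i$ posts independent signs $\xi_{i1},\dots,\xi_{id}$, where $\xi_{ij}$ has mean $\tau$ if $a_i=j$ and $-\tau$ otherwise. Put $Z_{ij}=(1+\xi_{ij}/\tau)/2$ and $\hat n_j=\sum_iZ_{ij}$.
2. If some $\hat n_j<\alpha n/2$, halt.
3. Walk down the smoothed tree, running server nodes unchanged. At a sign node $v$ owned by $o$:
   - the server picks $i\in[n]$ uniformly;
   - user $i$ posts a sign $Y$ with mean $A\,u_v(x_i)$;
   - the server draws a sign with mean $YnZ_{io}/(A\hat n_o)$ and follows it.
4. Output the answer at the leaf.

---

Step 1 is the randomizer of [3], [20]. In Step 3 every user imitates the owner as well as she can, so she is exposed only to the extent that her prediction is wrong. These imitations contaminate the owner's message. The signed weights $Z_{io}$ cancel the contamination without identifying anyone, at the cost of a second factor $\epsilon^{-2}$.

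For small $\delta$, the next result relates the tail cost to the usual cost much more closely than (3) does.

**Theorem 2.** *Suppose $\pi$ has error $\beta$ and posts at most $N\ge2$ signs. There is a $d$-player protocol $\pi'$ with error at most $\beta+0.01$ such that, for every $\delta$,*
$$I^{\rm int}_\delta(\pi')\le C\big(d^2(I^{\rm int}(\pi)+1)+\log N\big)\log(1/\delta).$$

### B. Hiding Values Costs External Information

**Theorem 3.** *(a) Suppose $\pi$ has error $\beta$ and $n\ge Cd\,(I^{\rm ext}(\pi)+1)/(\alpha^2\epsilon^2)$. Then* HIDE-ALL *is $\epsilon$-LDP and has error at most $\beta+0.01$.*

*(b) An $\epsilon$-LDP protocol with $n$ users and error $\beta$ yields a $d$-player protocol $\pi$ with error at most $\beta$ and $I^{\rm ext}(\pi)\le n\epsilon^2$.*

Again we smooth $\pi$. At a sign node $v$, let $r_v$ be the mean predicted by the onlooker's law $Q$, and let $r_v+\Delta_v(w)$ be the true mean when the owner holds $w$.

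---

**Algorithm 2** HIDE-ALL

1. Run Step 1 of Algorithm 1. Let $\hat\alpha_j$ be $\hat n_j/n$ clipped to $[\alpha,1-\alpha]$. The server draws $d$ disjoint random pools of $M$ users each.
2. For user $i$ in pool $j$, maintain the likelihood ratio $\Lambda_i(w)$ of her Step 3 signs under the datum $(j,w)$ against fair signs. Call her *active for $w$* if $|\log\Lambda_i(w)|\le\epsilon/8$. Let
$$\rho_j(w)=\frac1M\sum_{i\text{ in pool }j,\text{ active for }w}\frac{\hat\alpha_j\Lambda_i(w)}{1-\hat\alpha_j+\hat\alpha_j\Lambda_i(w)}.$$
3. Walk down the smoothed tree. At a sign node $v$ owned by $j$:
   - a uniformly chosen user of pool $j$ posts a sign $Y$;
   - its mean is $2\Delta_v(w)/\rho_j(w)$ if she holds $(j,w)$ and both she and at least half of the pool are active for $w$, and its mean is $0$ otherwise;
   - the server draws a sign with mean $r_v+Y/2$ and follows it.
4. Output the answer at the leaf.

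---

A user who exhausts her budget switches to fair signs, and the others amplify their signals to compensate.

Theorems 1 and 3 give the following for the estimation problem of [3].

**Corollary 1.** *Fix $d,\alpha,\epsilon$, and let the task be to output $\theta$ with error at most $1/4$. Let $\Phi=\max_{j,w}|\{\theta\in\Theta:\theta_j=w\}|$. Under $\epsilon$-LDP, $\Theta(1+\log|\Theta|)$ users are necessary and sufficient. Under identity privacy, $\Omega(\log\Phi)$ users are necessary, and $n=O(\log(\Phi/\delta)\log(n/\delta))$ suffice.*

For example, let the entries be $L$-bit documents that differ pairwise in at most $s$ positions. Then $\log|\Theta|=\Omega(L)$, whereas $\log\Phi=O(s\log L)$.

### C. The Fourth Power Is Necessary

**Theorem 4.** *For every sufficiently small $\epsilon$ and every $\delta\le\epsilon/1000$, there is a task with $d=O(\log(1/\epsilon))$ and $\alpha=1/(2d)$ such that:*

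*(a) some $d$-player protocol has error at most $0.1$ and $I^{\rm int}_\zeta=O(d\log d\,\log(1/\delta))$, with $\zeta$ as in Theorem 1;*

*(b) every $(\epsilon,\delta)$-identity-private protocol with error at most $1/2$ has $n\ge c/(d^2\epsilon^4)$.*

Take $\delta=\epsilon^{10}$, say. By Theorems 1 and 4, this task needs $\epsilon^{-4}$ users up to powers of $\log(1/\epsilon)$. Hence the exponent in (4) cannot be lowered, even if the other factors are raised to arbitrary fixed powers. We do not know the best exponent when $d$ is held constant.

## IV. Proofs

Any law on the leaves of a protocol tree is described by its conditional probabilities at the nodes. At nodes of probability zero we choose these arbitrarily.

**Lemma 1.** *Let $P,P'$ be laws on one tree, with means $p_v,p'_v\in[-\frac12,\frac12]$ at the sign nodes. Let $V(t)$ be the sum of $(p_v-p'_v)^2$ along the path to $t$. Then*

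*(a) $\sum_t\sqrt{P(t)P'(t)}\,e^{V(t)/8}\le1$.*

*If $P$ and $P'$ agree at server nodes, then for every event $E$ and every $\kappa>0$,*

*(b) $P'(E\cap\{V\le\kappa\})\le e^\kappa\sqrt{P(E)}$;*

*(c) $\mathrm{TV}(P,P')\le P(V>\kappa)+2\sqrt\kappa$.*

*Proof.* At a sign node, the Bhattacharyya coefficient is at most $1-(p_v-p'_v)^2/8$, and $D\le\chi^2\le2(p_v-p_v')^2$. Induction from the leaves gives (a). It also gives $\sum_tP'(t)^2P(t)^{-1}e^{-2V(t)}\le1$, and (b) follows by Cauchy–Schwarz.

For (c), let $P''$ follow $P'$ until the running sum would exceed $\kappa$, and follow $P$ from then on. Pinsker's inequality gives $\mathrm{TV}(P,P'')\le\sqrt\kappa$. The laws $P'$ and $P''$ agree on $\{V\le\kappa\}$, so $\mathrm{TV}(P',P'')\le P''(V>\kappa)\le P(V>\kappa)+\sqrt\kappa$. ∎

We *smooth* a protocol with parameters $\gamma\le1/2$ and $\zeta\in(0,1)$ as follows. Pad it with fair signs so that every path has $N$ signs, and take an odd $m\ge2\gamma^{-2}\log(N/\zeta)$. When a sign is due, its owner draws it privately and posts $m$ independent copies, each correct with probability $(1+\gamma)/2$. The protocol continues with the majority. Every law $Q$ on the old tree gives in this way a law $Q^\circ$ on the new tree, with all means in $[-\gamma,\gamma]$.

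**Lemma 2.** *There is a Markov kernel $\Gamma$, whose output determines its input, such that $\mathrm{TV}(P^\circ,P\Gamma)\le\zeta$ for every $P$. If $P(E)\le e^KQ(E)+\delta'$ for all $E$, then*
$$P^\circ(E)\le e^KQ^\circ(E)+\delta'+\zeta\quad\text{for all }E,\tag{5}$$
*and the sum $V$ of Lemma 1 for $P^\circ,Q^\circ$ satisfies*
$$P^\circ\big(V>4K+8\log(1/\zeta)\big)\le\delta'+2\zeta.\tag{6}$$

*Proof.* A majority is wrong with probability $q\le\zeta/N$, by Hoeffding's inequality. Let $\Gamma$ attach copies to an old transcript, conditioned on all majorities being correct. For every law $P$ we have $P^\circ\ge(1-q)^NP\Gamma$, and the difference has mass at most $\zeta$. This gives the first claim. Applying it to both $P$ and $Q$ gives (5).

For the event $E$ in (6), inequality (5) gives
$$P^\circ(E)\le\delta'+\zeta+\sum_{t\in E}\min\{P^\circ(t),e^KQ^\circ(t)\}.$$
The sum is at most $e^{K/2}\sum_{E}\sqrt{P^\circ Q^\circ}$, which is at most $\zeta$ by Lemma 1(a). ∎

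### Proof of Theorem 1

Let $K=I^{\rm int}_\zeta(\pi)$, and set
$$B=d\big(4K+8\log(1/\zeta)\big),\qquad \ell=\log(10^4n^2/\delta),\qquad\lambda=8\ell/\epsilon .$$
Since $\tau\ge\epsilon/9$, condition (4) gives $n\ge10^6A^2B\ell/\epsilon^2$. Smooth $\pi$ with $\gamma=1/(4A\lambda)$ and $\zeta$, and take the predicted means from the laws $Q^\circ_{j,w}$. The algorithm is well defined: $|Z_{ij}|\le1/\tau$, so $|nZ_{io}/(A\hat n_o)|\le1$ after Step 2.

Fix $\theta$ and any assignment. Write $u_v^j=u_v(j,\theta_j)$ and $\Delta_v^2=\sum_j(u_v^j-u_v^o)^2$, where $o$ owns $v$. A path *overflows* at the first node where the running sum of $\Delta_v^2$ exceeds $B$. By (6) and a union bound over $j$, overflow has probability at most $3d\zeta$ under $P_\theta^\circ$.

We have $\mathbb EZ_{ij}=\mathbf 1\{a_i=j\}$. By Hoeffding's inequality, except with probability $2d^2e^{-\ell}\le\delta/5000$,
$$\Big|\sum_{i\in\mathcal S_k}\big(Z_{ij}-\mathbf 1\{k=j\}\big)\Big|\le\frac1\tau\sqrt{\frac{|\mathcal S_k|\ell}2}\qquad\text{for all }j,k.\tag{7}$$
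Condition on an outcome of Step 1 that satisfies (7) and passes Step 2. The walk then has a law $\tilde P$ with means
$$\tilde u_v=\frac1{\hat n_o}\sum_iZ_{io}\,u_v^{a_i}=u_v^o+\sum_{k\ne o}\frac{\sum_{i\in\mathcal S_k}Z_{io}}{\hat n_o}\,(u_v^k-u_v^o),$$
and $|\tilde u_v|\le A\gamma\le\frac12$. By (7) and Cauchy–Schwarz, $(\tilde u_v-u_v^o)^2\le A^2\ell\Delta_v^2/(2n)$. Hence
$$\sum_{v\text{ before overflow}}(\tilde u_v-u_v^o)^2\le10^{-6}.\tag{8}$$

**Proof of identity privacy.** Apply Lemma 1(b) to the tree pruned at the overflow nodes. By (8), overflow has $\tilde P$-probability at most $e^{10^{-6}}\sqrt{3d\zeta}\le\delta/50$.

Fix a user $i$ and an index $k$. Let $L$ be the log-likelihood ratio of her Step 3 signs before overflow, under her true datum against $(k,\theta_k)$. Its increment at $v$ is
$$X=\mathbf 1\{i\text{ is picked}\}\log\frac{1+Yp}{1+Yq},\qquad p=Au_v^{a_i},\quad q=Au_v^k.$$
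We have $|X|\le2|p-q|\le1/\lambda$. Given the past, $0\le\mathbb EX\le2(p-q)^2/n$ and $\mathbb EX^2\le4(p-q)^2/n$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ therefore gives $\mathbb Ee^{\pm\lambda X}\le\exp(6\lambda^2(p-q)^2/n)$. Since $(p-q)^2\le2A^2\Delta_v^2$,
$$\mathbb Ee^{\pm\lambda L}\le\exp(12\lambda^2A^2B/n)\le e^{\ell}.$$
Thus $\Pr[|L|>\epsilon/4]\le2e^{-\ell}$, and a union bound over $i,k$ costs at most $\delta/5000$.

Outside these exceptional events, Step 3 contributes at most $\epsilon/2$ to the log-ratio in (2) for any two indices. Step 1 always contributes at most $2\log\frac{1+\tau}{1-\tau}=\epsilon/2$. The exceptional events have total probability below $\delta$.

**Proof of accuracy.** Under (7), $|\hat n_j-|\mathcal S_j||\le\tau^{-1}\sqrt{dn\ell/2}\le\alpha n/2$. So an admissible assignment passes Step 2. By (8) and Lemma 1(c), $\mathrm{TV}(P_\theta^\circ,\tilde P)\le3d\zeta+0.002$. The error is at most $\beta+\zeta+3d\zeta+0.002+\delta/5000\le\beta+0.01$.

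**Proof of the converse.** Fix an admissible $\mathbf a$, and let player $j$ simulate the users in $\mathcal S_j$. Let $Q_{j,w}$ be the transcript law when *all* users hold $(j,w)$. On the set $\mathcal G_\theta$ of anonymous transcripts, (1) and (2) give $P_\theta\le e^{n\epsilon}Q_{j,\theta_j}$. This proves the first bound.

For the second, put $L_i=\log\big(f_i(T\mid x_i)/f_i(T\mid j,\theta_j)\big)$. On $\mathcal G_\theta$ we have $L_i\le1-e^{-L_i}+\epsilon^2$. Let $\mathbf a'$ be $\mathbf a$ with $a_i$ replaced by $j$. Then
$$\mathbb E[L_i\mathbf 1_{\mathcal G_\theta}]\le P_{\theta,\mathbf a}(\mathcal G_\theta)-P_{\theta,\mathbf a'}(\mathcal G_\theta)+\epsilon^2\le\delta+\epsilon^2.\tag{9}$$
Summing over $i$ and using $-y\log y\le1-y$, we get
$$P_\theta(\mathcal G_\theta)\,D\big(P_\theta(\cdot\mid\mathcal G_\theta)\,\|\,Q_{j,\theta_j}\big)\le n(\epsilon^2+\delta)+\delta.$$
Let $J=\mathbf 1\{T\in\mathcal G_\theta\}$. For any prior, $I(\theta;T\mid\theta_j)\le\log2+I(\theta;T\mid\theta_j,J)$. The case $J=0$ contributes at most $\delta\log|\Theta|$ to the last term, and the last display bounds the contribution of $J=1$. ∎

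### Proof of Theorem 2

Smooth $\pi$ with $\gamma=1/2$ and $\zeta=10^{-3}/d$. We obtain $N'$ signs on every path, with $\log N'=O(\log(dN))$. Define $u_v^j$ and $\Delta_v$ as above, using the predictions that attain $I^{\rm int}(\pi)$. By (3) and (6), $\sum_v\Delta_v^2\le B$ except with probability $0.003$, where $d\le B=O(d^2(I^{\rm int}(\pi)+1))$.

Before each sign, the server calls a *test* with probability $\lambda=10^{-3}/B$. Let $b^j=\lfloor N'u_v^j\rfloor$ and $\nu_j(z)=(N'-|z-b^j|)_+/N'^2$ for $z\in\mathbb Z$. In a test, the owner posts $Z\sim\nu_o$. The players then say in turn whether $\nu_j(Z)=0$, and the first such *alarm* halts the protocol. This defines $\pi'$.

**Proof of accuracy.** Put $D_j=|b^j-b^o|\le N'$. Then $\nu_j(Z)=0$ with probability $D_j(D_j+1)/(2N'^2)$, which lies between $D_j^2/(2N'^2)$ and $D_j^2/N'^2$. Also $D_j$ differs from $N'|u_v^j-u_v^o|$ by at most $1$. On a path with $\sum_v\Delta_v^2\le B$, an alarm therefore has probability at most $\lambda(2B+2d/N')\le0.004$. In total the error rises by less than $0.01$.

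**Proof of the tail bound.** Fix $j$ and let $s=\min\{\lambda/16,\ 1/(8+8\log N')\}$. Let $R$ be the running likelihood ratio of the true signs and test messages against the predictions $u_v^j$ and $\nu_j$. Set $R=0$ after an alarm.

We use $y^s\le1+s(y-1)$ for $y\ge0$. Since
$$\sum_{z:\,\nu_j(z)>0}\frac{(\nu_o(z)-\nu_j(z))^2}{\nu_j(z)}\le\frac{2(1+\log N')D_j^2}{N'^2},$$
a test multiplies $R^s$ in expectation by at most
$$1-\frac{D_j^2}{2N'^2}+\frac{2s(1+\log N')D_j^2}{N'^2}\le1-\frac{D_j^2}{4N'^2}.$$
A sign multiplies it in expectation by at most $1+4s(D_j^2+1)/N'^2$. Tests occur with probability $\lambda\ge16s$, so a whole round has expected factor at most $e^{4s/N'^2}$. The maximal inequality for nonnegative supermartingales shows that, except with probability $\delta$, we have $R\le(2/\delta)^{1/s}$ after every round.

We now complete player $j$'s prediction to a law $Q$ on transcripts of $\pi'$. Mix $\nu_j$, with weight $1/(2N')$, with the uniform law on the at most $4N'$ possible test messages. Predict each alarm of another player with probability $1/(2dN')$, and her own alarms exactly. These changes cost a factor of at most $4$ over the whole run, and a final alarm round costs a further factor of at most $16dN'^3$. Hence the likelihood ratio against $Q$ is at most $64dN'^3(2/\delta)^{1/s}$, except with probability $\delta$. ∎

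### Proof of Theorem 3

Smooth $\pi$ with $\gamma=\alpha\epsilon/256$ and $\zeta=10^{-4}$. Fix $\theta$ and write $\Delta_v$ for $\Delta_v(\theta_j)$, where $j$ owns $v$. By (3) and (6), $\sum_v\Delta_v^2\le B$ except with probability $3\zeta$, where $B=O(I^{\rm ext}(\pi)+1)$. Define overflow as before. Take $M=\lceil10^8B/(\alpha\epsilon)^2\rceil$. The hypothesis gives $n\ge10^6dM$.

**Proof of $\epsilon$-LDP.** If at least half of pool $j$ is active for $w$, then $\rho_j(w)\ge\alpha/4$. So every mean $b$ used by a holder of $(j,w)$ in Step 3 satisfies $|b|\le8|\Delta_v(w)|/\alpha\le\epsilon/16$. Thus $\log\Lambda_i(w)$ moves by at most $\epsilon/8$ per step, and it stops moving once it leaves $[-\epsilon/8,\epsilon/8]$. Under every datum, the likelihood of a user's Step 3 signs is therefore within a factor $e^{\pm\epsilon/4}$ of that of fair signs. Step 1 contributes a further $\epsilon/2$.

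**Proof of accuracy.** Fix an admissible assignment, put $\alpha_j=|\mathcal S_j|/n$, and condition on the signs $\xi_{ij}$. The walk depends on the assignment only through the indicators $\mathbf 1\{a_i=j\}$ for $i$ in pool $j$.

First suppose that these indicators are independent with means $\hat\alpha_j$. The summands of $\rho_j(\theta_j)$ are then their exact posterior means, so $Y$ has conditional mean $2\Delta_v$. The walk thus follows $P^\circ_\theta$ until more than half of some pool is inactive.

For $i$ in pool $j$, let $L_i=\log\Lambda_i(\theta_j)$. An increment $\log(1+Yb)$ has mean at most $2b^2$ in absolute value and second moment at most $4b^2$. Since $|L_i|\le1/4$, a step raises $\sum_iL_i^2$ in expectation by at most $5b^2\le320\Delta_v^2/\alpha^2$. Exhausting half a pool requires $\sum_iL_i^2\ge M\epsilon^2/128$. By Markov's inequality, this happens before overflow with probability at most $0.001$. The error is then at most $\beta+4\zeta+0.001$.

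Next change the means from $\hat\alpha_j$ to $\alpha_j$. The likelihood ratio of the two transcript laws is the product over pooled users of
$$\frac{1+\alpha_j(\Lambda_i-1)}{1+\hat\alpha_j(\Lambda_i-1)}.$$
The logarithm of each factor is at most $\epsilon|\alpha_j-\hat\alpha_j|$ in absolute value, and its reciprocal has mean $1$ under the new law. As in (9), the divergence is at most $M\epsilon^2\sum_j(\alpha_j-\hat\alpha_j)^2$. Since $\mathbb E(\alpha_j-\hat\alpha_j)^2\le1/(4\tau^2n)$, its expectation is at most $21dM/n$.

Finally, the actual pools are drawn without replacement. After $s\le n/2$ draws, the remaining fraction of index $j$ has mean $\alpha_j$ and variance $\alpha_j(1-\alpha_j)s/((n-s)(n-1))$. By the chain rule and $D\le\chi^2$, the divergence from independent indicators is at most $2dM/n$. By Pinsker's inequality, the last two changes add less than $0.005$ to the error.

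**Proof of the converse.** Simulate the users as in Theorem 1, and let $Q$ be the law when all users hold one fixed datum. Each user's log-ratio $L_i$ against that datum satisfies $|L_i|\le\epsilon$ and $\mathbb Ee^{-L_i}=1$. As in (9), $\mathbb EL_i\le\epsilon^2$, so $D(P_\theta\|Q)\le n\epsilon^2$. ∎

### Proof of Corollary 1

Announcing all values has external cost $\log|\Theta|$. Fano's inequality shows that cost $\frac34\log|\Theta|-\log2$ is necessary. Theorem 3 gives the LDP claim.

For identity privacy, the server announces a uniformly random function $\mathcal W\to\{\pm1\}^b$, with $b=\lceil\log_2(\Phi/\zeta)\rceil$. The players post the hashes of their values and then the values. Player $j$ predicts uniform hashes, followed by a list consistent with them and with $\theta_j$. That list is unique except with probability $\zeta$, so $I^{\rm int}_\zeta\le db\log2$ and Theorem 1(a) applies.

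Conversely, Theorem 1(b) gives $\frac34-\delta\le e^{n\epsilon}Q_{j,\theta_j}(\text{answer}=\theta)$. Summing over $\Phi$ lists with a common $j$-th entry gives $\Phi/4\le e^{n\epsilon}$. ∎

### Proof of Theorem 4

**The task.** Let $r$ be the least positive integer with $2^{-r}e^{\sqrt{2r}}\le\epsilon^2$. There are $d=2r+2$ indices, arranged in pairs $(h,+),(h,-)$ for $0\le h\le r$. We call $(0,\pm)$ the *reference* indices. Put $G=10^{-6}\epsilon^{-2}$, and choose $\eta>0$ with $4Ge^G\sqrt\eta\le0.01$. Let $D$ be sufficiently large in terms of $\epsilon$, and let $p=7/D$.

Take a complete tree of depth $D$ in which the children of each vertex are labelled by $\{\pm1\}^r$. We say *vertex* for this tree and *node* for protocol trees. Each value $\theta_j$ assigns a sign $\theta_j(z)$ to every internal vertex $z$. Under the prior $\mu$, the vertices are independent and are of two kinds:

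- With probability $1-p$, all $d$ signs at $z$ equal one uniform sign.
- With probability $p$, the vertex is *split*: $\theta_{h,\pm}(z)=\pm c_h(z)$, where $c_0(z),\dots,c_r(z)$ are independent uniform signs.

An answer is a root-to-leaf path. It is acceptable if it contains a split vertex and leaves its first split vertex $z$ through the child $c(z)=(c_1(z),\dots,c_r(z))$.

**Proof of (a).** The players walk down from the root. At each vertex, players $(1,+),\dots,(r,+)$ post their signs, each flipped with probability $1/(1000r)$, and the posted signs select the child.

Under $\mu$, the number $S$ of split vertices visited is binomial with parameters $D,p$. So the average error is at most $e^{-7}+0.001<0.002$, and $\mathbb E2^S\le e^7$. Let $s=\log_2(100e^7/\zeta)$. Define $\Theta$ to be the set of lists in the support of $\mu$ on which the error is at most $0.1$ and $\Pr[S>s]\le\zeta$. Markov's inequality gives $\mu(\Theta)\ge0.97$.

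Each player predicts the transcript by assuming that everyone holds her value. The likelihood ratio is at most $(1000r)^{rS}$, so $I^{\rm int}_\zeta\le rs\log(1000r)$.

**Proof of (b).** Suppose a protocol as in (b) has $n<c/(d^2\epsilon^4)$. Let $Q_k$ be its law when all users hold $(k,\theta_k)$. As in Theorem 1(b),
$$P_{\theta,\mathbf a}(E)\le e^{n\epsilon}Q_k(E)+\delta\qquad\text{for }\theta\in\Theta\text{ and all }\mathbf a.\tag{10}$$
For $k=(0,+)$ and $\theta\sim\mu$, the answer under $Q_k$ is acceptable with probability at most $2^{-r}$. Since $d^3\epsilon\to0$, inequality (10) rules out $n<d^3$. So assume $n\ge d^3$. Draw $\theta\sim\mu$, and draw the $a_i$ independently and uniformly. The assignment is admissible with probability at least $0.99$.

Given $\theta$ and the transcript so far, let $w_i$ be the posterior law of $a_i$, and let $\bar w$ be uniform on $[d]$. On an anonymous transcript, $\|w_i-\bar w\|_1\le e^\epsilon-1<2\epsilon$ for all $i$.

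Smooth the protocol with $\gamma=1/2$ and a sufficiently small second parameter. By Lemma 2, the joint law of $\mathbf a$ and the transcript is then arbitrarily close in total variation to one with unchanged final posteriors. Hence, for $\theta\in\Theta$:

- the error is at most $0.51$;
- (10) holds with $2\delta$ in place of $\delta$;
- all final posteriors satisfy $\|w_i-\bar w\|_1\le2\epsilon$, except with probability $2\delta$.

From now on $Q_k$ denotes the smoothed law, and $P_\theta$ denotes the smoothed law averaged over $\mathbf a$. At a sign node $v$ owned by user $i$, let $\phi_v^j$ be her mean under the datum $(j,\theta_j)$. Under $P_\theta$, the sign has mean $\bar\phi_v=\sum_jw_i(j)\phi_v^j$. Define
$$\omega_v=\max_{j,k}|\phi_v^j-\phi_v^k|,\qquad\psi_v^h=\tfrac12\big(\phi_v^{h,+}+\phi_v^{h,-}\big).$$
The *cost* of a path is $\sum_v\omega_v^2$.

The argument has four steps. With so few users, the indices are weighted almost equally. Equal weighting cannot read the pattern $c(z)$ while the route through $z$ is undecided. The protocol must therefore guess the child before reading the pattern, and it cannot afford enough guesses.

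*Step 1: The weights stay nearly uniform.* Say that the run *exits* when some $\|w_i-\bar w\|_1$ first exceeds $4\epsilon$. Each $w_i$ is a martingale, and $\|w_i-\bar w\|_1\le2$. Given an exit, that user's final distance therefore exceeds $2\epsilon$ with probability at least $\epsilon$. So for $\theta\in\Theta$, an exit has probability at most $2\delta/\epsilon\le0.002$.

Before an exit, all $w_i(j)\ge1/(2d)$. The conditional mean squared increment of the speaker's posterior is then
$$\sum_j\frac{w_i(j)^2(\phi_v^j-\bar\phi_v)^2}{1-\bar\phi_v^2}\ge\frac{\omega_v^2}{8d^2}.$$
For the run stopped at its exit, $\sum_i\|w_i-\bar w\|_2^2\le16n\epsilon^2+1$. Its expected cost is thus at most $8d^2(16n\epsilon^2+1)$, which is at most $G/1000$ when $c$ and $\epsilon$ are small.

Hence, for $\theta\in\Theta$, except with probability $0.003$, there is no exit and the cost is at most $G$. On that event,
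$$\sum_v\Big(\bar\phi_v-\frac1{r+1}\sum_{h=0}^r\psi_v^h\Big)^2\le\sum_v(2\epsilon\omega_v)^2\le4\cdot10^{-6}.\tag{11}$$

*Step 2: The pairs agree while a split vertex is undecided.* For a reference index $k$, let $q_v^k(z)$ be the probability that the answer passes through $z$ when the run continues from node $v$ under $Q_k$. Call $z$ *open for $k$ at $v$* if $q_v^k(z)-q_v^k(z')>\eta$ for every child $z'$ of $z$. Two independent continuations give answers that part exactly at such a $z$ with probability more than $\eta^2$. So at most $\eta^{-2}$ vertices are open for $k$ at $v$. They are determined by $v$ and $\theta_k$.

Call a node *critical* if some split vertex is open there for both reference indices. Leaves are never critical. Define
$$U_k=\sum_j{\sum_v}'(\phi_v^j-\phi_v^k)^2\;\#\{z\text{ open for }k\text{ at }v:\ z\text{ is split},\ \theta_j(z)=\theta_k(z)\}.$$
The primed sum runs along the transcript for as long as the running total of $(\phi_v^j-\phi_v^k)^2$ is at most $G$.

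Suppose first that $T\sim Q_k$, so that $T$ depends on $\theta$ only through $\theta_k$. Given $(\theta_j,\theta_k,T)$, a vertex at which $\theta_j$ and $\theta_k$ agree is split with probability at most $2p$. Hence $\mathbb EU_k\le2pdG\eta^{-2}$. By (10), in the real experiment,
$$\Pr[\theta\in\Theta,\ U_k>10^{-6}]\le2\cdot10^6\,e^{n\epsilon}\,pdG\eta^{-2}+2\delta\le0.001.$$
The last inequality holds for large $D$, because $n\epsilon\le\epsilon^{-3}$.

At a split vertex, the two members of any pair agree with the two reference indices in some order. So on a path of cost at most $G$,
$$\sum_{v\text{ critical}}\max_h(\psi_v^h-\psi_v^0)^2\le U_{0,+}+U_{0,-}.\tag{12}$$

*Step 3: A modified experiment.* Define a law $P'_\theta$ as follows. Server nodes are unchanged. At a sign node $v$, draw a fresh uniform label $H\in\{0,\dots,r\}$ and generate the sign with mean $\psi_v^H$. Use the mean $\psi_v^0$ instead if $v$ is critical, or if the sum of $(\psi^H-\psi^0)^2$ along the path up to and including $v$ exceeds $G$.

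In the real experiment, with probability at least $0.96$, we have $\theta\in\Theta$, there is no exit, the cost is at most $G$, and both $U_k\le10^{-6}$. On that event, (11) and (12) bound the sum $V$ of Lemma 1 for $P_\theta,P'_\theta$ by $1.2\cdot10^{-5}$. Lemma 1(c) gives $\mathbb E_\mu\mathrm{TV}(P_\theta,P'_\theta)\le0.05$.

Let *success* mean an acceptable answer with cost at most $G$. In the real experiment, success has probability at least $0.97\cdot0.99\cdot0.49-0.003\ge0.45$. So in the modified experiment it has probability at least $0.4$.

*Step 4: The modified experiment rarely succeeds.* Consider an observer who knows $\theta_{0,+}$ and $\theta_{0,-}$, and who sees the transcript and the labels $H$. She knows which vertices are split and which nodes are critical. Her only unknowns are the signs $c_h(z)$, for $h\ge1$ and $z$ split, which start independent and uniform.

The likelihood of each step involves the unknown signs of at most one pair. Her posterior therefore remains a product over $h$, and a step changes at most one factor. A step from a critical node changes none.

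Let $b_h(z)$ be her posterior mean of $c_h(z)$, and let $W(z)=\sum_{h=1}^rb_h(z)^2$. This is a submartingale that rises by at most $1$ per step. While $W(z)\le2$, each possible pattern $c(z)$ has posterior probability at most
$$2^{-r}\prod_{h=1}^r(1+|b_h(z)|)\le2^{-r}e^{\sqrt{2r}}\le\epsilon^2.\tag{13}$$

Compare her observations with the law that always uses $\psi_v^0$, which she can simulate herself. By the cutoff in Step 3, the divergence is at most $2G$, and this bounds her information about the unknown signs. Their prior independence and Pinsker's inequality give $\mathbb E\sum_zW(z)\le4G$ at the end of the run.

Say that a split vertex $z$ is *examined* at the first non-critical node at which $W(z)\ge1$. The expected number of examined vertices is at most $4G$. When $z$ is examined, $W(z)\le2$, because $W(z)$ does not move at critical nodes. Moreover, $z$ is then not open for some reference index $k$. So the observer can name a child $\hat z$ with $q_v^k(z)-q_v^k(\hat z)\le\eta$.

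Success requires one of three events.

1. The first split vertex of the answer is never examined, yet the answer is acceptable. By (13) at the leaf, this has probability at most $\epsilon^2$.
2. For some examined $z$, the named child $\hat z$ is $c(z)$. By (13) at the time of examination, this has probability at most $4G\epsilon^2$.
3. The cost is at most $G$, and the answer passes through some examined $z$ but not through $\hat z$. The means of $P'_\theta$ and $Q_k$ differ by at most $\omega_v$. Apply Lemma 1(b) from the node where $z$ is examined, conditionally on $\theta$ and the history. It gives probability at most $e^G\sqrt\eta$ for each examined vertex, and hence at most $4Ge^G\sqrt\eta\le0.01$ in total.

These bounds sum to less than $0.4$, contradicting Step 3. ∎
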